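\documentclass[letterpaper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
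\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dotex}{\frac{d}{dt}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf A square-root law for the dissipative protection
of a qubit in an oscillator under quadrature noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A qubit is stored for a time $T$ in an oscillator subject to quadrature noise of rate $\kappa$. The code and the Hamiltonian are arbitrary, and the engineered dissipation has total jump rate at most $\Gamma$. We ask how small the logical error and the probability of holding $n$ photons or more can both be kept. The answer is $n^{-\Theta(\Sigma)}$ with $\Sigma=\sqrt{\Gamma/\kappa}+\log n/(\kappa T)$, provided $\Sigma$ is large and $n$ exceeds a fixed power of $\Sigma$. The lower bound comes from an entropy balance and extends to photon loss at any positive temperature. The upper bound is reached by finite-energy grid states with an explicit but strong modular Hamiltonian. For photon loss at zero temperature, a separate lower bound is proved for time-independent controls of bounded norm on a truncated Fock space.
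\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Bosonic codes lower the hardware cost of Quantum Error Correction (QEC) by storing a qubit in a single oscillator. Examples are the binomial codes~\cite{binomial} and the grid states of Gottesman, Kitaev and Preskill (GKP)~\cite{GKP}. In autonomous QEC, the controller consists of Hamiltonian and dissipative terms added to the master equation. Only the dissipative terms remove entropy. A basic control question is therefore how much protection a given dissipation rate can provide.

Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette and Rouchon~\cite{source} built four Lindblad operators from the finite-energy GKP stabilizers and derived a formal exponential Lyapunov estimate. In their simulations with photon loss, the logical error falls very quickly with the envelope parameter $\varepsilon$, and they suggested an exponential law. A linearized version of these operators, applied at rate $\Gamma$, was analyzed in~\cite{PRX,IFAC}. Under quadrature noise of rate $\kappa$ and for the best $\varepsilon$, its logical error rate scales as $e^{-c\sqrt{\Gamma/\kappa}}$~\cite[section III.B]{PRX}. A recent variant with two dissipators is simpler, but protects less well in simulations~\cite{two}. Arrhenius laws have been derived for GKP Hamiltonians coupled to a thermal bath~\cite{Nathan,Cheung}. All these results concern specific designs. Shtanko et al.~\cite{Shtanko} treat general codes, but their lower bound on the error is restricted to global decoders of stabilizer codes under Pauli noise. To our knowledge, it was not known whether the square root is an artefact of the design of~\cite{source}, nor whether more energy can make up for a limited dissipation rate.

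Here we answer both questions for Markovian control of one oscillator under quadrature noise. The square root is unavoidable, but energy helps: with $n$ Fock levels, for large $n$ and long storage times, the optimal law is $n^{-\Theta(\sqrt{\Gamma/\kappa})}$. Section~\ref{sec:setting} defines the schemes and their failure level. Theorem~\ref{thm:lower} of section~\ref{sec:lower} bounds this level from below for every code and every time-dependent Hamiltonian. Theorem~\ref{thm:upper} of section~\ref{sec:upper} matches the exponent up to a constant factor with a time-independent dynamics. It also shows that the logical error rate can be made arbitrarily small at fixed $\Gamma>18\pi\kappa$ and bounded mean energy. Section~\ref{sec:loss} returns to the loss rate $\varepsilon/5$ used in~\cite{source}. There, no time-independent design of comparable strength on the same truncated space has an error below $e^{-C/\sqrt\varepsilon}$. Section~\ref{sec:conclusion} lists what remains open, and the proofs are in the appendices.

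%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Protection schemes with a bounded jump rate}\label{sec:setting}

On $\cH=L^2(\mathbb R)$, let $[\bQ,\bP]=i$, $\ba=(\bQ+i\bP)/\sqrt2$ and $\bN=\ba^\dag\ba$. Let $\Pi_n$ project on the Fock states with fewer than $n$ photons, and write $\cD_{\bL}(\rho)=\bL\rho\bL^\dag-(\bL^\dag\bL\rho+\rho\bL^\dag\bL)/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The stored qubit is entangled with an idle reference qubit, so $\rho$ is a density operator on $\mathbb C^2\otimes\cH$. It obeys
\begin{equation}\label{eq:master}
\dotex\rho=-i[\bH,\rho]+\sum_j\cD_{\bL_j}(\rho)+\sum_j\cD_{\bM_j}(\rho)
+\kappa_\downarrow\cD_{\ba}(\rho)+\kappa_\uparrow\cD_{\ba^\dag}(\rho).
\end{equation}
The last two terms are the noise. When $\kappa_\downarrow=\kappa_\uparrow=\kappa$, they equal $\kappa(\cD_{\bQ}+\cD_{\bP})(\rho)$, which is \emph{quadrature noise}. The control operators $\bH,\bL_j,\bM_j$ act on $\cH$ and may depend on time. They are constrained by
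\begin{equation}\label{eq:budget}
\sum_j\bL_j^\dag\bL_j\le\Gamma\,\bI,\qquad
\sum_j[\bM_j,\bM_j^\dag]\le\gamma\,\bI,\qquad \Gamma,\gamma\ge0 .
\end{equation}
The main resource is the jump rate $\Gamma$. The finite family $(\bM_j)$ is optional. It accounts for dissipators that jump often but contract phase space slowly. For instance, dephasing and linear amplification are allowed with $\gamma=0$.

We assume that $\bH$ is symmetric, and that at each time $\bH$, $\bM_j$ and $\bM_j^\dag$ are bounded relative to some power of $\bN+\bI$. No limit is set on the size of these bounds. A solution is \emph{regular} if it is continuous and piecewise $C^1$ in trace norm, and if every moment $\Tr(\bN^k\rho(t))$ is locally bounded in $t$. A \emph{scheme} is a choice of controls together with a regular solution. Its initial state, hence the code, is arbitrary.

With $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$, the \emph{logical error} is
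\[
\err(t)=\inf_{\mathcal C}\Big(1-\bra\Phi(\mathrm{id}\otimes\mathcal C)(\rho(t))\ket\Phi\Big),
\]
where $\mathcal C$ ranges over all channels from the oscillator to a qubit. The \emph{failure level} also counts the population outside the first $n$ Fock states:
\[
\delta(n,T)=\sup_{0\le t\le T}\ \max\Big\{\err(t),\ \Tr\big((\bI-\Pi_n)\rho(t)\big)\Big\}.
\]
Theorem~\ref{thm:upper} will show that the second term cannot be replaced by a bound on the mean photon number.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A lower bound for all schemes}\label{sec:lower}

For $\kappa_\downarrow\ge\kappa_\uparrow>0$, set
\[
\beta=\log\frac{\kappa_\downarrow}{\kappa_\uparrow},\qquad
\bar\kappa=\frac{\kappa_\downarrow-\kappa_\uparrow}{\beta},
\]
with $\bar\kappa=\kappa$ for quadrature noise. Thus $\beta$ is the inverse temperature of the bath in units of the photon energy.

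\begin{theorem}\label{thm:lower}
Let $\kappa_\downarrow\ge\kappa_\uparrow>0$, $n\ge1$ and $T>0$. Every scheme satisfies
\[
\delta(n,T)\ge(64s^2n)^{-s},\qquad
s=2+\beta+\sqrt{\frac\Gamma{\bar\kappa}}+\frac\gamma{\bar\kappa}+\frac{\log(6n)}{\bar\kappa T}.
\]
\end{theorem}

The proof, in appendix~\ref{ap:lower}, follows a regularized version of $\Tr(\rho^{1/s})$, which no Hamiltonian can change. As long as the qubit is well protected, the noise makes this quantity grow at a relative rate of about $s\bar\kappa$ or more. The jumps $\bL_j$ reduce it at a relative rate of about $\Gamma/s$ at most. The two rates balance at $s=\sqrt{\Gamma/\bar\kappa}$.

Entropy accumulation is a classical obstruction to computing or storing information without fresh ancillas~\cite{ABIN,MRW}. A R\'enyi entropy of small order makes the argument sensitive to very rare events. Inequality~\eqref{eq:SV} below is a two-rate form of the Stroock--Varopoulos inequality for exponents below one~\cite{MOS}.

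\begin{remark}\rm
Suppose that $\rho(0)$ and all control operators are supported in the range of $\Pi_n$, and that $\kappa_\uparrow T\le1$. The observable $\prod_{i=1}^n(\max(\bN,n)+i)$ commutes with the controls, and the noise increases its mean at a relative rate of at most $n\kappa_\uparrow$. Hence $\Tr(\bN^n\rho)\le(2en)^n$ on $[0,T]$, and the probability of $15n$ photons or more is at most $e^{-n}$. Whenever the bound of theorem~\ref{thm:lower} for $\delta(15n,T)$ exceeds $e^{-n}$, it is thus a bound on the logical error alone.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A modular Hamiltonian with the optimal scaling}\label{sec:upper}

This section deals with quadrature noise. Set $\ell=\sqrt\pi$ and $\Omega=(-\ell/2,\ell/2)^2$. We use the subsystem decomposition of the square GKP code (see~\cite{PBM,SDG}). The Zak transform
\[
\psi\longmapsto\psi_\sigma(x,y)=\ell^{-1/2}\sum_{j\in2\mathbb Z+\sigma}e^{-ij\ell y}\,\psi(x+j\ell),\qquad\sigma\in\{0,1\},
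\]
identifies $\cH$ unitarily with $\mathbb C^2\otimes L^2(\Omega)$. In this representation,
\begin{equation}\label{eq:zak}
e^{i\ell\bQ}=\sigma_z e^{i\ell x},\qquad e^{i\ell\bP}=\sigma_x e^{i\ell y},\qquad
\bQ=x+i\partial_y,\qquad\bP=-i\partial_x,
\end{equation}
where the last two identities hold on smooth functions with compact support in $\Omega$. The logical operators are $\bZ=\sgn\cos(\ell\bQ)=\sigma_z$ and $\bX=\sgn\cos(\ell\bP)=\sigma_x$.

Let $\varphi$ be the $L^2$-normalized bump proportional to $\exp(-1/(\ell^2/16-x^2))$ for $|x|<\ell/4$, and zero elsewhere. The codewords are $\ket\sigma\otimes\varphi(x)\varphi(y)$. They are combs of copies of $\varphi$ with a rapidly decreasing envelope, and they belong to the Schwartz space. Let $\cR$ be the channel that keeps the logical factor and resets the other factor to $\varphi\otimes\varphi$. For an orthonormal basis $(e_j)$ of $L^2(\Omega)$, the operators $\bL_j=\sqrt\Gamma\,\bI\otimes\ket{\varphi\otimes\varphi}\bra{e_j}$ satisfy $\sum_j\bL_j^\dag\bL_j=\Gamma\bI$ and generate $\Gamma(\cR-\mathrm{id})$.

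Given an integer $m\ge1$ and $0<\mu\le1/4$, define the $\ell$-periodic functions
\[
u(x)=\sqrt{\cos^2(\ell x)+\mu^2\sin^2(\ell x)},\qquad
b(x)=\frac{\kappa\nu}2\,\frac{u'(x)}{u(x)},\qquad\nu=8m+3,
\]
and the Hamiltonian
\begin{equation}\label{eq:H}
\bH=\tfrac12\big(b(\bQ)\bP+\bP b(\bQ)\big)-\tfrac12\big(b(\bP)\bQ+\bQ b(\bP)\big).
\end{equation}
The proposed dynamics is
\begin{equation}\label{eq:design}
\dotex\rho=-i[\bH,\rho]+\Gamma(\cR(\rho)-\rho)+\kappa(\cD_{\bQ}+\cD_{\bP})(\rho).
\end{equation}
Between resets, the syndromes $x$ and $y$ diffuse with drift $b$. As $\mu\to0$, this drift becomes a multiple of $-\tan(\ell x)$ and keeps them away from the boundary of $\Omega$, where logical errors occur. Since the correction is unitary, it stretches the envelope of the state. The resets serve only to undo this stretching.

\begin{theorem}\label{thm:upper}
Let $\kappa>0$ and $\Gamma\ge0$, take $m$ and $\mu$ as above, and set
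\[
\omega=2\pi\kappa(2m+1)^2,\qquad E(t)=1+\omega\int_0^te^{(\omega-\Gamma)t'}dt'.
\]
Equation~\eqref{eq:design} has a unique regular solution starting from the encoded state $\ket\Phi$. For all $t\ge0$,
\[
\Tr(\bN^m\rho(t))\le(2m)^{Cm}E(t),\qquad
\err(t)\le\mu^2\big(1+(\omega+\Gamma)t\big)(2m)^{Cm}E(t).
\]
\end{theorem}

The proof, in appendix~\ref{ap:upper}, uses a Lyapunov operator whose growth rate $\omega$ does not depend on $\mu$. If $\Gamma>\omega$, then $E(t)\le\Gamma/(\Gamma-\omega)$. The $m$-th moment is then bounded uniformly in $t$ and $\mu$, while the logical error rate is $O(\mu^2)$. For $m=1$, the condition reads $\Gamma>18\pi\kappa$.

\begin{corollary}\label{cor:law}
Consider the schemes with jump rate at most $\Gamma$ and $\gamma=0$, under quadrature noise of rate $\kappa$.
\begin{enumerate}
\item[(i)] Let $\delta^*(n,T)$ be the infimum of their failure levels, and let
$\Sigma=\sqrt{\Gamma/\kappa}+\log n/(\kappa T)$.
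If $\Sigma\ge C$ and $n\ge\Sigma^C$, then
\[
n^{-2\Sigma}\le\delta^*(n,T)\le n^{-c\Sigma}.
\]
\item[(ii)] Call $m>0$ attainable if there is $K<\infty$ such that, for all $T,\delta>0$, some scheme has $\err(t)\le\delta$ and $\Tr(\bN^m\rho(t))\le K$ on $[0,T]$. Every positive integer $m<\sqrt{\Gamma/(8\pi\kappa)}-1/2$ is attainable. No $m>\sqrt{\Gamma/\kappa}+2$ is attainable.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $C$ large enough, the parameter of theorem~\ref{thm:lower} satisfies $s\le4\Sigma/3$ and $64s^2\le\sqrt n$. This gives the lower bound. For the upper bound, take $m=\lfloor\Sigma/500\rfloor$ and note that $\omega\le57\kappa m^2$. If $\sqrt{\Gamma/\kappa}\ge\Sigma/2$, then $\omega\le\Gamma/2$ and $E(T)\le2$. Otherwise $\kappa T\le2\log n/\Sigma$, and $E(T)\le e^{\omega T}\le n^{m/4}$. In both cases the assumption on $n$ gives $\Tr(\bN^m\rho)\le n^{m/2}$, so $\Tr((\bI-\Pi_n)\rho)\le n^{-m/2}$. For small $\mu$, the logical error is smaller still.

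(ii) The first claim is theorem~\ref{thm:upper} with $\omega<\Gamma$. If $m$ is attainable, apply theorem~\ref{thm:lower} at fixed $n$ with $T\to\infty$ and $\delta\to0$. This yields $Kn^{-m}\ge(64s^2n)^{-s}$ with $s=2+\sqrt{\Gamma/\kappa}$. Letting $n\to\infty$ gives $m\le s$.
\end{proof}

For large $\Gamma/\kappa$, the two thresholds in (ii) differ by a factor close to $\sqrt{8\pi}\approx5$.

\begin{remark}\label{rmk:gain}\rm
Amplification turns photon loss into quadrature noise, as used in~\cite{Albert}. The operator $\bM=\sqrt{\kappa_\downarrow-\kappa_\uparrow}\,\ba^\dag$ is allowed by~\eqref{eq:budget} with $\gamma=0$. After adding it, theorem~\ref{thm:upper} applies to any $\kappa_\uparrow\le\kappa_\downarrow$, with $\kappa=\kappa_\downarrow$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limits under photon-loss errors}\label{sec:loss}

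The simulations of~\cite{source} use a loss rate $\kappa_\downarrow=\varepsilon/5$, a horizon $1/\kappa_\downarrow$ and about $20/\varepsilon$ Fock states. We first consider the dissipators of~\cite{source} at positive temperature, then arbitrary dissipators at zero temperature.

With $\eta=2\sqrt\pi$ and $\bU=e^{i\eta\cosh(\varepsilon)\bQ/2}$, the first operator of~\cite{source} is
\[
\bV_1=\bU h(\bP)\bU-\bI,\qquad h(p)=e^{-\eta\sinh(\varepsilon)p}.
\]
The other three are its images under quarter turns of phase space. They are not polynomially bounded, so we saturate them: $\widetilde\bV_k$ is obtained by keeping $h$ on $[-1/\varepsilon,1/\varepsilon]$ and extending it continuously by constants. The cut lies far beyond the width $\varepsilon^{-1/2}$ of the code states.

\begin{corollary}\label{cor:source}
Let $0<\varepsilon\le1$, $\kappa_\downarrow=\varepsilon/5$ and $\kappa_\uparrow=e^{-\beta}\kappa_\downarrow$ with $0\le\beta<\infty$. Consider a scheme whose engineered jump operators are $\widetilde\bV_1,\dots,\widetilde\bV_4$, with any Hamiltonian. For all $n\ge2$,
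\[
\delta(n,1/\kappa_\downarrow)\ge e^{-C_\beta\log^2n},\qquad
\delta(n,\log n/\kappa_\downarrow)\ge n^{-C_\beta},
\]
where $C_\beta$ depends only on $\beta$.
\end{corollary}

\begin{proof}
The square of the saturated function $h$ has Lipschitz constant $O(\varepsilon)$, and
\[
[\widetilde\bV_1,\widetilde\bV_1^\dag]
=h^2\big(\bP-\tfrac\eta2\cosh\varepsilon\big)-h^2\big(\bP+\tfrac\eta2\cosh\varepsilon\big).
\]
Apply theorem~\ref{thm:lower} with $\bM_k=\widetilde\bV_k$, $\Gamma=0$ and $\gamma=C\varepsilon$. The ratio $\gamma/\bar\kappa$ depends only on $\beta$.
\end{proof}

For $n$ polynomial in $1/\varepsilon$, no added Hamiltonian can therefore give these dissipators a failure level that is exponentially small in a power of $1/\varepsilon$. By corollary~\ref{cor:law} and remark~\ref{rmk:gain}, a jump rate of the same order can reach $n^{-c/\sqrt\varepsilon}$ when $\varepsilon$ is small and $n\ge\varepsilon^{-C}$.

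Theorem~\ref{thm:lower} says nothing at $\kappa_\uparrow=0$. The next result covers that case under stronger assumptions on the controls.

\begin{theorem}\label{thm:loss}
Let $\kappa_\uparrow=0$ and $\kappa_\downarrow=\kappa>0$, with no operators $\bM_j$. Suppose that $\bH$ and the $\bL_j$ are time-independent, that they and $\rho(0)$ are supported in the range of $\Pi_n$, and that $\|\bH\|\le\Gamma$ in addition to~\eqref{eq:budget}. Set $s=\sqrt{n+\Gamma/\kappa}$. Then
\[
\err(T)\ge e^{-Cs}\qquad\text{for all }T\ge\frac1{\kappa s}.
\]
\end{theorem}

The proof, in appendix~\ref{ap:loss}, relies on analytic continuation in time. The truncated operators simulated in~\cite{source} have norms of order one, so that $s=O(\varepsilon^{-1/2})$. The error after one photon lifetime is thus at least $e^{-C/\sqrt\varepsilon}$, for that design and for every other time-independent design of comparable strength on the same space. In particular, a law $e^{-c/\varepsilon}$ is impossible in this regime.

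\begin{remark}\rm
The exponent in theorem~\ref{thm:loss} has the right order when $\Gamma/\kappa$ and $n$ are large and comparable, and $T=1/\kappa$. A binomial code on $n'=O(d^2)$ levels corrects all products of at most $d$ factors $\ba$ and $\bN$~\cite{binomial}. If its recovery channel is applied at rate $\Gamma$, the error is $O\big(\Gamma T(2\kappa n'/\Gamma)^{d+1}\big)$ by~\cite[theorem 1]{Shtanko}. Taking $d$ to be a small multiple of $s$ gives $e^{-cs}$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec:conclusion}

For long storage under quadrature noise, with a number of levels polynomial in $\Gamma/\kappa$, the exponent $\sqrt{\Gamma/\kappa}$ found in~\cite{PRX} can be improved by at most a factor of order $\log(\Gamma/\kappa)$. This factor is gained when the polynomial has large enough degree.

The dynamics~\eqref{eq:design} is meant to show what is possible in principle. The function $b$ has height of order $\kappa m/\mu$ and contains about $1/\mu$ significant harmonics, and the reset uses infinitely many jump operators. It would be useful to know how much of the gain survives with a few harmonics.

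Three other points are not settled. The optimal constant in corollary~\ref{cor:law} is unknown. We have no lower bound at exactly zero temperature for strong or time-dependent Hamiltonians. Controllers with an internal memory lie outside the model~\eqref{eq:master}.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of theorem~\ref{thm:lower}}\label{ap:lower}

Put $p=1/s$ and $\delta=(64s^2n)^{-s}$, so that $n\delta^p=1/(64s^2)$. Assume for contradiction that $\delta(n,T)<\delta$. For $x\ge0$, define
\[
f(x)=(x+\delta)^p-\delta^p,\qquad g(x)=f(x)-xf'(x),\qquad h(x)=(x+\delta)^{p/2}-\delta^{p/2}.
\]
The function $f$ is increasing and concave, with $f(0)=0$. We have
\begin{equation}\label{eq:fgh}
0\le g\le f,\qquad h(x)^2\le f(x)\le\delta^{p-1}x.
\end{equation}
Let $S=\Tr f(\rho)$ and $\bA=h(\rho)$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm.

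\paragraph{Estimates at a fixed time.}
Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $\rho$. The projector $\bI\otimes\Pi_n$ has rank $2n$, so $\sum_{i>2n}x_i\le\delta$. Since $xf(1)\le f(x)\le1$ on $[0,1]$, it follows from~\eqref{eq:fgh} that
\begin{equation}\label{eq:range}
\tfrac12\le1-\delta^p\le S\le2n+\delta^p\le3n.
\end{equation}
Likewise, $S_1=\sum_{i\le2n}(x_i+\delta)^p$ satisfies $S\le S_1\le S+2n\delta^p$. Therefore
\begin{equation}\label{eq:rhof}
\Tr(\rho f'(\rho))\le p(S_1+\delta^p)\le\frac1s\Big(1+\frac1{s^2}\Big)S\le\frac S{s-1}.
\end{equation}
The triangle inequality in $\mathbb R^{2n}$ gives $\|\bA\|_2\ge\sqrt{S_1}-\sqrt{2n\delta^p}$.

Choose a decoder $\mathcal C$ with error at most $\delta$, and put $\bY=(\mathrm{id}\otimes\mathcal C^*)(\bI-\ket\Phi\bra\Phi)$. By~\eqref{eq:fgh}, $\Tr(\bY\bA^2)\le\delta^{p-1}\Tr(\bY\rho)\le\delta^p$ and $\Tr(\bN\bA^2)<\infty$. Lemma~\ref{lem:gradient} then gives
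\[
2\|[\ba,\bA]\|_2\ge\sqrt S-2\sqrt{2n\delta^p}\ge\Big(1-\frac1{2s}\Big)\sqrt S,
\]
where the last step uses $S\ge1/2$. Hence
\begin{equation}\label{eq:gradient}
4\|[\ba,\bA]\|_2^2\ge\Big(1-\frac1s\Big)S.
\end{equation}

\paragraph{Entropy balance.}
Since $f$ is analytic near $[0,1]$ and vanishes at $0$, we have $\dotex S=\Tr\big(f'(\rho)\dotex\rho\big)$ wherever $\rho$ is differentiable. We evaluate this trace in an orthonormal eigenbasis $(e_i)$ of $\rho$, now listed in any order, with eigenvalues $x_i$. Eigenvectors with $x_i>0$ are Schwartz functions, because all moments of $\rho$ are finite.

The Hamiltonian contributes zero. Dropping the nonnegative terms $\Tr(f'(\rho)\bL_j\rho\bL_j^\dag)$ and using~\eqref{eq:rhof}, we get
\begin{equation}\label{eq:Lterm}
\sum_j\Tr\big(f'(\rho)\cD_{\bL_j}(\rho)\big)\ge-\frac\Gamma{s-1}S.
\end{equation}

For the other dissipators, introduce
\[
B(x,y)=f(x)+f'(x)(y-x)-f(y)=\int_{[x,y]}|y-z|\,|f''(z)|\,dz\ge0,
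\]
where $[x,y]$ is the segment between $x$ and $y$. Then $y(f'(x)-f'(y))=B(x,y)-g(x)+g(y)$. Let $\bM$ be one of $\bM_j,\ba,\ba^\dag$, and put $w_{ik}=|\bra{e_i}\bM\ket{e_k}|^2$. We obtain
\begin{align}
\Tr\big(f'(\rho)\cD_{\bM}(\rho)\big)&=\sum_{i,k}w_{ik}\,x_k\big(f'(x_i)-f'(x_k)\big)\nonumber\\
&=\sum_{i,k}w_{ik}B(x_i,x_k)-\Tr\big(g(\rho)[\bM,\bM^\dag]\big).\label{eq:bregman}
\end{align}
Pairs with $x_i=x_k=0$ are omitted, so every $w_{ik}$ is defined. The sums converge absolutely by~\eqref{eq:fgh}, since $f'$ is bounded and $\Tr(\rho(\bM^\dag\bM+\bM\bM^\dag))<\infty$.

By~\eqref{eq:bregman} and~\eqref{eq:budget}, the $\bM_j$ together contribute at least $-\gamma S$. With the weights $w_{ik}$ of $\ba$, the noise contributes at least
\[
\sum_{i,k}w_{ik}\big(\kappa_\downarrow B(x_i,x_k)+\kappa_\uparrow B(x_k,x_i)\big)-(\kappa_\downarrow-\kappa_\uparrow)S.
\]
For $x\ne y$, the function $r(z)=\kappa_\downarrow|y-z|+\kappa_\uparrow|x-z|$ satisfies $\int_{[x,y]}dz/r(z)=1/\bar\kappa$. Moreover $|f''|=4(s-1)h'^2$. The Cauchy--Schwarz inequality gives
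\begin{equation}\label{eq:SV}
\kappa_\downarrow B(x,y)+\kappa_\uparrow B(y,x)=4(s-1)\int_{[x,y]}r\,h'^2\ge4(s-1)\bar\kappa\,\big(h(x)-h(y)\big)^2.
\end{equation}
Now $\sum_{i,k}w_{ik}(h(x_i)-h(x_k))^2=\|[\ba,\bA]\|_2^2$. Combining~\eqref{eq:gradient}, \eqref{eq:Lterm} and~\eqref{eq:SV}, we find
\[
\dotex\log S\ge\bar\kappa\frac{(s-1)^2}s-\beta\bar\kappa-\gamma-\frac\Gamma{s-1}
>\bar\kappa(s-2-\beta)-\gamma-\sqrt{\Gamma\bar\kappa}=\frac{\log(6n)}T.
\]
Thus $S(T)>6nS(0)\ge3n$, which contradicts~\eqref{eq:range}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of theorem~\ref{thm:upper}}\label{ap:upper}

Operator identities and inequalities are understood on the Schwartz space. Write $\bH=\bH_1+\bH_2$ for the two terms of~\eqref{eq:H}, signs included. Let $\cG$ be the generator in~\eqref{eq:design} without the reset, so that
\[
\cG^*=i[\bH,\cdot]-\tfrac\kappa2[\bP,[\bP,\cdot]]-\tfrac\kappa2[\bQ,[\bQ,\cdot]].
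\]

\paragraph{Existence and uniqueness.}
In this paragraph only, constants may depend on all parameters. Let $\cH^j$, $j\in\mathbb Z$, be the scale of spaces with norms $\|(\bN+\bI)^{j/2}\psi\|$. Smooth periodic functions of $\bQ$ or of $\bP$ are bounded on every $\cH^j$. Hence $\bH$ maps $\cH^j$ to $\cH^{j-1}$, and $[\bH,\bN]$, which has degree two in $\bQ,\bP$, maps $\cH^j$ to $\cH^{j-2}$. Expanding the commutator gives
\[
i[\bH,(\bN+\bI)^k]\le C_k(\bN+\bI)^k.
\]

Consider the Galerkin equations obtained by compressing $\bH$, $\ba$, $\ba^\dag$, $\cR(\rho)$ and $\rho(0)$ with $\Pi_d$. They generate completely positive contractions for the trace norm. The last inequality survives compression because $\Pi_d$ commutes with $\bN$. The noise and the reset obey bounds of the same form. All moments are therefore bounded, uniformly in $d$ and locally uniformly in time. By the equation, the time derivatives are then bounded in each norm $\|(\bN+\bI)^k\cdot(\bN+\bI)^k\|_1$.

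Since $(\bN+\bI)^{-1}$ is compact, Ascoli's theorem yields a subsequence converging in all these norms. Its limit is a regular solution, and it is $C^1$ in each norm. Conversely, the compression of any regular solution satisfies the Galerkin equation up to a remainder that tends to zero in trace norm, locally uniformly in time. Duhamel's formula then gives uniqueness.

\paragraph{A scalar inequality.}
Since $b$ is $\ell$-periodic, $\bH_1$ commutes with $e^{i\ell\bP}$ and $\bH_2$ commutes with $e^{i\ell\bQ}$. Set $\cA_x=\frac\kappa2\partial_x^2+b(x)\partial_x$. Then
\begin{equation}\label{eq:periodic}
\cG^*\big(F(\bQ,\bP)\big)=\big((\cA_x+\cA_y)F\big)(\bQ,\bP)
\end{equation}
whenever $F(x,y)$ is a finite sum of products of smooth $\ell$-periodic functions of $x$ and of $y$. The same holds for a smooth $2\ell$-periodic function of one variable. In the first case, $F(\bQ,\bP)$ is multiplication by $F(x,y)$ in the representation~\eqref{eq:zak}, and we simply write $F$.

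Let dots denote derivatives in $\theta=\ell x$. Direct differentiation gives
\[
\ddot u=-u+\mu^2u^{-3},\qquad\dot u^2+u^2+\mu^2u^{-2}=1+\mu^2.
\]
In particular $|\dot u|\le1$. With $z=(\dot u/u)^2$ and $w=\mu^2u^{-4}$, these identities read
\[
-\partial_\theta^2\log u=1+z-w,\qquad1+z+w=(1+\mu^2)u^{-2}.
\]
For an integer $0\le k\le m$ and a real exponent $\lambda$, it follows that
\[
u^\lambda(\cA_x-2kb')u^{-\lambda}=\tfrac{\pi\kappa}2\big[(\lambda+2k\nu)(1+z-w)-\lambda(\nu-\lambda)z\big].
\]
Put $\alpha=4m+1$, so that $\nu=2\alpha+1$, and suppose $\alpha\le\lambda\le\alpha+2(m-k)$. The coefficient of $z$ in the bracket is
\[
2k\nu-\alpha^2+(\lambda-\alpha)^2\le2m\nu-\alpha^2=-2m-1.
\]
The coefficient of $w$ is also at most $-1$. Hence
\begin{equation}\label{eq:scalar}
(\cA_x-2kb')u^{-\lambda}\le\tfrac{\pi\kappa}2\big(\lambda+2k\nu+1-u^{-2}\big)u^{-\lambda}.
\end{equation}

Define
\[
v=u(x)^{-2}+u(y)^{-2},\qquad F_k=\big(u(x)u(y)\big)^{-\alpha}v^{m-k}\ge1.
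\]
The function $F_k$ is a positive combination of products $u(x)^{-\lambda}u(y)^{-\lambda'}$ with $\lambda,\lambda'\ge\alpha$ and $\lambda+\lambda'=2\alpha+2(m-k)$. Apply~\eqref{eq:scalar} in $x$, and apply it in $y$ with $k$ replaced by $0$. Since $2\alpha+2m\nu+2\le4(2m+1)^2$, we get
\begin{equation}\label{eq:Fk}
\big(\cA_x+\cA_y-2kb'(x)\big)F_k\le\big(\omega-\tfrac{\pi\kappa}2v\big)F_k.
\end{equation}

We also need derivative bounds that are uniform in $\mu$. For real $\theta$, $u=|G(\theta)|$ with $G(\theta)=\cos\theta+i\mu\sin\theta$. For complex $|\zeta|\le u/4$, we have $|G(\theta+\zeta)-G(\theta)|\le2|\zeta|\le u/2$. On this disc, $\log(G(\theta+\zeta)/G(\theta))$ is thus analytic and bounded by $1$. Cauchy's estimate gives $|\partial_\theta^j\log u|\le j!\,(4/u)^j$ for $j\ge1$. Consequently, for $j\ge0$,
\begin{equation}\label{eq:derivatives}
|b^{(j)}|\le\tfrac{\kappa\nu}2(j+1)!\,(4\ell/u)^{j+1},\qquad|\partial_yF_k|\le Cm\,v^{1/2}F_k.
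\end{equation}

\paragraph{The Lyapunov operator.}
We claim that, for $\Lambda=C_0m^3$ with $C_0$ a large absolute constant,
\begin{equation}\label{eq:lyap}
\bW=\sum_{k=0}^m\Lambda^{2(m-k)}\big(\bP^kF_k\bP^k+\bQ^kF_k\bQ^k\big)
\quad\text{satisfies}\quad\cG^*(\bW)\le\omega\bW.
\end{equation}
Both $\cG$ and $F_k$ are invariant under $(\bQ,\bP)\mapsto(\bP,-\bQ)$, because $u$ is even and $b$ is odd. It is thus enough to treat the terms in $\bP$. The Leibniz rule gives
\[
i[\bH,\bP^k]=-kb'(\bQ)\bP^k+kb(\bP)\bP^{k-1}+\sum_{j=1}^kc_{kj}\,b^{(j+1)}(\bQ)\bP^{k-j},
\qquad|c_{kj}|\le\binom{k+1}{j+1}.
\]
Write $\re\bC=(\bC+\bC^\dag)/2$. By~\eqref{eq:periodic},
\begin{multline*}
\cG^*(\bP^kF_k\bP^k)=\bP^k\big((\cA_x+\cA_y)F_k\big)\bP^k+2\re\big(\bP^kF_k\,i[\bH,\bP^k]\big)\\
+\kappa\re\big(2k\bP^k(\partial_yF_k)\bP^{k-1}+k(k-1)\bP^kF_k\bP^{k-2}\big)+\kappa k^2\bP^{k-1}F_k\bP^{k-1}.
\end{multline*}
Collecting terms and using~\eqref{eq:Fk}, we obtain
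\begin{multline}\label{eq:expand}
\cG^*(\bP^kF_k\bP^k)\le\bP^k\big(\omega-\tfrac{\pi\kappa}2v\big)F_k\bP^k\\
+\kappa k^2\bP^{k-1}F_k\bP^{k-1}+\sum_{j=1}^k\re\big(\bP^kF_k\,g_{kj}\bP^{k-j}\big).
\end{multline}
Here $g_{kj}$ equals $2c_{kj}b^{(j+1)}(x)$, plus $2kb(y)+2\kappa k\,\partial_yF_k/F_k$ if $j=1$, plus $\kappa k(k-1)$ if $j=2$. Since $\binom{k+1}{j+1}(j+2)!\le(j+2)(2m)^{j+1}$ and $v\ge1$, the bounds~\eqref{eq:derivatives} give
\[
|g_{kj}|\le\kappa\,C^jm^{j+2}v^{1+j/2}\le\kappa(\Lambda/2)^jv^{1+j/2}
\]
for $C_0$ large enough. We also take $C_0\ge2$.

For a Schwartz vector $\psi$, set $Y_k=\Lambda^{m-k}\|(vF_k)^{1/2}\bP^k\psi\|$. Note that
\[
v^{1+j/2}F_k=(vF_k)^{1/2}(vF_{k-j})^{1/2}.
\]
Multiply~\eqref{eq:expand} by $\Lambda^{2(m-k)}$, take the expectation in $\psi$ and sum over $k$. By Cauchy--Schwarz, the terms on the second line contribute at most
\[
\frac{\kappa m^2}{\Lambda^2}\sum_kY_k^2+\kappa\sum_{j\ge1}2^{-j}\sum_{k\ge j}Y_kY_{k-j}\le\tfrac54\kappa\sum_kY_k^2.
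\]
The first line contains $-\frac\pi2\kappa\sum_kY_k^2$, which absorbs them. This proves~\eqref{eq:lyap}.

\paragraph{Photon-number moments.}
On the support of $\varphi$ we have $u^2\ge1/2$. The bump $\varphi$ obeys the standard bounds $\|\varphi^{(k)}\|_\infty\le C^{k+1}k!^2$. By~\eqref{eq:zak}, the mean of $\bW$ in any code state is therefore at most $W_0=(2m)^{Cm}$, whatever $\mu$. Writing $\langle\cdot\rangle_t$ for the mean in $\rho(t)$, we deduce
\begin{equation}\label{eq:meanW}
\dotex\langle\bW\rangle_t\le(\omega-\Gamma)\langle\bW\rangle_t+\Gamma W_0,
\qquad\text{hence}\qquad\langle\bW\rangle_t\le W_0E(t).
\end{equation}

Next, $\bN^m\le\ba^m\ba^{\dag m}$. The mean of the right-hand side is the expectation of $((q^2+p^2)/2)^m$, where $(q,p)$ is the outcome of a heterodyne measurement. The laws of $q$ and $p$ are those of $\bQ$ and $\bP$ convolved with a Gaussian of variance $1/2$. By convexity,
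\[
\bN^m\le(4m)^m(\bI+\bQ^{2m}+\bP^{2m})\le(4m)^m\bW.
\]
With~\eqref{eq:meanW}, this is the first estimate of the theorem.

\paragraph{Logical error.}
Consider the smooth $2\ell$-periodic function $J(x)=\cos(\ell x)/u(x)$. It satisfies
\[
|J-\sgn\cos(\ell x)|\le1-J^2\le\mu^2u^{-2},\qquad\dot J=-\mu^2u^{-3}\sin\theta.
\]
Since $|\dot u|\le1$, it follows that $|\cA_xJ|\le\frac{\pi\kappa}2(4+\nu)\mu^2u^{-4}\le\omega\mu^2u^{-4}$. Also $\cR^*(J(\bQ))=c_\mu\bZ$, where $c_\mu=\int J\varphi^2\in[1-2\mu^2,1]$.

Let $\sigma_z$ now act on the reference qubit. Using~\eqref{eq:periodic} and $u(\bQ)^{-4}\le\bW$, we get
\[
\Big|\dotex\langle\sigma_z\otimes J(\bQ)\rangle_t\Big|\le(\omega+3\Gamma)\mu^2\langle\bW\rangle_t,
\qquad\langle\sigma_z\otimes J(\bQ)\rangle_0=c_\mu.
\]
Integrate, replace $J(\bQ)$ by $\bZ$, and use~\eqref{eq:meanW}. As $E$ is increasing,
\[
1-\langle\sigma_z\otimes\bZ\rangle_t\le3\mu^2\big(1+(\omega+\Gamma)t\big)W_0E(t).
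\]
The same argument with $J(\bP)$ gives the same bound for $1-\langle\sigma_x\otimes\bX\rangle_t$. Decode by tracing out $L^2(\Omega)$. The second estimate of the theorem then follows from
\[
\bI-\ket\Phi\bra\Phi\le\tfrac12(\bI-\sigma_z\otimes\sigma_z)+\tfrac12(\bI-\sigma_x\otimes\sigma_x).
\]
This completes the proof.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of theorem~\ref{thm:loss}}\label{ap:loss}

The range of $\Pi_n$ is invariant, so we work in finite dimension. The generator $\cL$ of~\eqref{eq:master} has norm at most $4\Gamma+2\kappa n\le4\kappa s^2$ for the trace norm. Since $\err(T)$ is a concave function of $\rho(0)$, we may assume that $\rho(0)$ is pure. Put $\delta=\err(T)$ and $\tau_0=1/(\kappa s)$. A decoder may begin by letting the system evolve, so $\err(\tau)\le\delta$ for $\tau\le\tau_0$.

Apply lemma~\ref{lem:displacement} to $\rho(0)$. It provides a Pauli matrix $\sigma$ on the reference and a complex number $\zeta$ with $|\zeta|^2\le3$. Define
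\[
\mathcal J(\bC)=\zeta\bC\ba^\dag-\bar\zeta\ba\bC,\qquad
F(z)=\Tr\Big(\sigma\,e^{z\tau_0\cL+\mathcal J}(\rho(0))\Big).
\]
The function $F$ is entire and $\|\mathcal J\|\le4s$. Normal ordering gives $F(0)=e^{|\zeta|^2/2}\Tr((\sigma\otimes\bD(\zeta))\rho(0))$, with $\bD(\zeta)$ as in the lemma. Thus
\begin{equation}\label{eq:Fbig}
|F(z)|\le e^{4s(|z|+1)},\qquad|F(0)|\ge\frac1{24s}.
\end{equation}

We now show that $F$ is small on $[1/2,1]$, using a two-sided master equation of the kind found in~\cite{GM}. Fix $z\in[1/2,1]$, and set $\tau=z\tau_0$, $\bL=\sqrt\kappa\,\ba$ and $w=\zeta/(\sqrt\kappa\,\tau)$. Consider a Lindblad equation for $2\times2$ block matrices in which the controls act identically on both blocks. The loss operator is replaced by $\mathrm{diag}(\bL+w,\bL)$, and the Hamiltonian $\mathrm{diag}\big(\frac1{2i}(\bar w\bL-w\bL^\dag),0\big)$ is added. Since
\[
\cD_{\bL+w}(\rho)=\cD_{\bL}(\rho)+\tfrac12[\bar w\bL-w\bL^\dag,\rho],
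\]
both diagonal blocks evolve under $\cL$. The upper right block evolves under $\cL+\mathcal J/\tau-|w|^2/2$. Start with all four blocks equal to $\rho(0)$. Positivity is preserved, so
\[
\begin{pmatrix}\rho(\tau)&\bC\\\bC^\dag&\rho(\tau)\end{pmatrix}\ge0,\qquad
\bC=e^{-|\zeta|^2/(2\kappa\tau)}\,e^{\tau\cL+\mathcal J}(\rho(0)).
\]

Apply an optimal decoder to every block, and denote the results by primes. The block matrix remains nonnegative, so $\bC'=\sqrt{\rho'}\,\mathbf K\sqrt{\rho'}$ with $\|\mathbf K\|\le1$. Let $\mathbf E=\bI-\ket\Phi\bra\Phi$. Because $\bra\Phi\sigma\ket\Phi=0$, we have $\sigma=\mathbf E\sigma+(\bI-\mathbf E)\sigma\mathbf E$. Since $\Tr(\mathbf E\rho')\le\delta$, Cauchy--Schwarz gives $|\Tr(\sigma\bC)|=|\Tr(\sigma\bC')|\le2\sqrt\delta$. Therefore
\begin{equation}\label{eq:Fsmall}
|F(z)|\le2\sqrt\delta\,e^{3s}\qquad\text{for }\tfrac12\le z\le1.
\end{equation}

Let $\vartheta\in(0,1)$ be the harmonic measure of $[1/2,1]$ seen from $0$ in the domain $\{|z|<2\}\setminus[1/2,1]$. It is an absolute constant. The function $\log|F|$ is subharmonic, so~\eqref{eq:Fbig} and~\eqref{eq:Fsmall} give
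\[
\frac1{24s}\le\big(2\sqrt\delta\,e^{3s}\big)^\vartheta e^{12s(1-\vartheta)}.
\]
As $s\ge1$, this implies $\delta\ge e^{-Cs}$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two phase-space inequalities}

\begin{lemma}\label{lem:gradient}
Let $\bA$ be a Hermitian operator on $\mathbb C^2\otimes\cH$ with $\Tr((\bN+\bI)\bA^2)<\infty$. Let $\mathcal C$ be a channel from the oscillator to a qubit, and $\bY=(\mathrm{id}\otimes\mathcal C^*)(\bI-\ket\Phi\bra\Phi)$. Then
\[
2\|[\ba,\bA]\|_2\ge\|\bA\|_2-\sqrt{2\Tr(\bY\bA^2)}.
\]
\end{lemma}

\begin{proof}
Let $\bU=e^{i(\xi_1\bQ+\xi_2\bP)}$, where $\xi_1,\xi_2$ are independent standard Gaussian variables. The channel $\rho\mapsto\mathbb E\,\bU\rho\bU^\dag$ convolves the Wigner function with a Gaussian of variance one in each quadrature. It therefore equals a heterodyne measurement followed by the preparation of the observed coherent state. Hence $\mathbb E\,\bU\bA^2\bU^\dag$ is separable, and it remains so after decoding. A separable state has overlap at most $1/2$ with $\ket\Phi$, so
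\[
\mathbb E\,\|\bY^{1/2}\bU\bA\bU^\dag\|_2^2\ge\tfrac12\|\bA\|_2^2.
\]
On the other hand, $\|\bU\bA\bU^\dag-\bA\|_2\le\|[\xi_1\bQ+\xi_2\bP,\bA]\|_2$, so
\[
\mathbb E\,\|\bU\bA\bU^\dag-\bA\|_2^2\le\|[\bQ,\bA]\|_2^2+\|[\bP,\bA]\|_2^2=2\|[\ba,\bA]\|_2^2.
\]
Since $0\le\bY\le\bI$, the triangle inequality gives $\|\bA\|_2/\sqrt2\le\|\bY^{1/2}\bA\|_2+\sqrt2\,\|[\ba,\bA]\|_2$.
\end{proof}

The next proof applies the linear programming method of Cohn and Elkies~\cite{CE} to a continuous-variable MacWilliams identity, an approach developed in~\cite{Burchards}.

\begin{lemma}\label{lem:displacement}
Let $\bD(\zeta)=e^{\zeta\ba^\dag-\bar\zeta\ba}$. For every unit vector $\Psi\in\mathbb C^2\otimes\Pi_n\cH$, there exist $\sigma\in\{\sigma_x,\sigma_y,\sigma_z\}$ and $\zeta\in\mathbb C$ with $|\zeta|^2\le3$ such that
\[
|\bra\Psi\sigma\otimes\bD(\zeta)\ket\Psi|\ge\frac1{24\sqrt n}.
\]
\end{lemma}

\begin{proof}
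Put $\chi_k(\zeta)=\bra\Psi\sigma_k\otimes\bD(\zeta)\ket\Psi$ for $k\in\{0,x,y,z\}$, with $\sigma_0$ the identity. Let $\varrho$ be the reduced state of the oscillator, and define
\[
\widehat\phi(\zeta)=\frac1\pi\int\phi(\xi)\,e^{\zeta\bar\xi-\bar\zeta\xi}\,d^2\xi.
\]
The orthogonality of the Pauli matrices and Plancherel's formula give
\[
\sum_k|\chi_k(\zeta)|^2=2\Tr\big(\varrho\bD(\zeta)\varrho\bD(\zeta)^\dag\big)=2\,\widehat{|\chi_0|^2}(\zeta).
\]
With $t=|\zeta|^2$, the transform of $e^{-\lambda t}$ is $\lambda^{-1}e^{-t/\lambda}$. Differentiating at $\lambda=1$ shows that the transform of $(3-t)e^{-t}$ is $(2+t)e^{-t}$. Integrating the identity above against $(3-t)e^{-t}$ yields
\[
\int(3-t)e^{-t}\sum_{k\ne0}|\chi_k|^2\,d^2\zeta=\int(1+3t)e^{-t}|\chi_0|^2\,d^2\zeta.
\]
We have $|\chi_0(\zeta)-1|\le2|\zeta|\sqrt n$, so the disc $t\le1/(16n)$ contributes at least $\pi/(64n)$ to the right-hand side. The left-hand side is at most $9\pi\max|\chi_k(\zeta)|^2$, where the maximum is over $k\ne0$ and $t\le3$. The claim follows.
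\end{proof}

\end{document}
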